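\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathcal E}
\newcommand{\Erand}{\mathcal E^{\mathrm{rand}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\seeproof}[1]{\begin{proof}See Appendix~\ref{#1}.\end{proof}}

\title{\bf The Exact Size of the Curse of Unrolling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jacobian of a parametric fixed point is commonly estimated by differentiating the iteration that computes it. For a contraction with modulus $\rho$, Mehmood, Knoll and Ochs bounded the error of this estimate, with and without truncation, and traced the curse of unrolling to a term of order $n\rho^n$ after $n$ iterations. We strengthen their upper bound to an exact minimax theorem. For every number of iterations and every number of differentiated iterations, their bound at the best truncation index equals the smallest worst-case error of any deterministic method based on evaluations, Jacobian--vector products and vector--Jacobian products, even in parallel. With prescribed Lipschitz constants and randomized methods, we determine the minimax error up to an absolute factor for $\rho\geq1/2$, and its exact asymptotic constant for all $\rho$. We also improve the upper bound in three ways. The curse term saturates. A truncation rule without parameters matches the best index up to a lower-order term. For gradient descent on sufficiently smooth objectives with a fixed modulus of strong convexity, the factor $n$ drops to $\sqrt n$, which is sharp.
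\end{abstract}

\section{Introduction}

Hyperparameter optimization, meta-learning and implicit deep learning lead to bilevel problems
\[
  \min_{u\in\U}\ \ell(x^\star(u),u)\,,\qquad\text{where}\quad x^\star(u)=\A(x^\star(u),u)\,.
\]
Here $\A\colon\X\times\U\to\X$ is the update map of an inner solver, for instance a gradient step on an inner objective $f(\cdot,u)$. Gradient methods for the outer problem depend on the Jacobian $Dx^\star(u)$. Unrolling estimates it by applying the chain rule to the iteration
\begin{equation}\label{eq:FPI}
  x^{(i+1)}:=\A(x^{(i)},u)\,.
\end{equation}
The error of this estimate can grow for many steps while the error of $x^{(i)}$ decreases. This effect is known as the \emph{curse of unrolling} \cite{SGB22}.

Mehmood, Knoll and Ochs \cite{MKO26} analyzed the curse for general smooth contractions. Their main theorem states that after $T$ idle iterations and $k$ differentiated ones, the derivative error satisfies
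\begin{equation}\label{eq:MKO}
  \dot e_T^{(k)}\leq\rho^k\dot e^{(0)}+k\rho^{k+T-1}\Gamma e^{(0)}\,.
\end{equation}
Here $\rho$ is the contraction modulus, $\Gamma$ is a smoothness constant, and $e^{(0)}$ and $\dot e^{(0)}$ are the initial errors of the iterate and of its derivative. They propose to choose the truncation index by minimizing this bound under a computational budget. As they point out, \eqref{eq:MKO} is only an upper bound, and its constants are rarely known.

This leaves open whether the curse belongs to unrolling or to the problem. A method could damp or extrapolate the derivative iterates, linearize repeatedly at one point, combine forward and reverse mode, or use finite differences. We prove that none of this helps in the worst case. Suppose that $e^{(0)}\leq R$ and $\dot e^{(0)}\leq\Delta$. The best guarantee of any deterministic matrix-free method with $n$ rounds of queries, at most $k$ of which involve derivatives, is exactly
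\begin{equation}\label{eq:main}
  \min_{0\leq j\leq k}\ \big\{\rho^j\Delta+j\rho^{n-1}\Gamma R\big\}\,.
\end{equation}
A smaller bound must therefore use more about the problem than these four constants. We give two such bounds, and we also remove the need to know the constants.

\subsection{Contributions}
\begin{enumerate}[label=(\roman*)]
  \item We prove that \eqref{eq:main} is the exact minimax error (Theorem~\ref{thm:exact}). One inequality is \eqref{eq:MKO}, and the other is new. It follows that the budget allocation of \cite{MKO26} is optimal among all such methods (Corollary~\ref{cor:budget}).
  \item For randomized methods, and with all the constants of \cite{MKO26} prescribed, we determine the minimax error up to a factor $O(1/\rho)$ for every $n$, and up to a factor $1+o(1)$ as $n\to\infty$ (Theorem~\ref{thm:rand}).
  \item Under the assumptions of \cite{MKO26}, we replace the curse term by one that is never larger and stays bounded however poor the initial iterate is (Theorem~\ref{thm:sat}).
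  \item We give a truncation rule that uses no problem constants and attains the optimally truncated bound up to a term without the factor $n$ (Theorem~\ref{thm:adapt}).
  \item For gradient descent with step size at most the inverse smoothness constant, and one more order of regularity, we show that the factor $k$ in \eqref{eq:MKO} multiplies only the derivative of the contraction modulus. The rest grows like $\sqrt k$ (Theorem~\ref{thm:sqrt}).
\end{enumerate}

\subsection{Related Work}

\textbf{Convergence of Unrolling:}
Convergence of the derivative iterates goes back to \cite{Gil92,GBC93}. Griewank and Kressner \cite{GK05} showed that they lag behind the iterates by a factor proportional to the iteration counter, and explained this by Jordan blocks. The same resonance drives our proof of Theorem~\ref{thm:rand}. Non-asymptotic bounds of order $k\rho^k$ appear in \cite{APM20,GFPS20}, and Ablin et al.\ \cite{APM20} show that unrolled gradient descent attains this order. These tightness results concern one particular recursion.

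\textbf{Curse of Unrolling and Truncation:}
Scieur et al.\ \cite{SGB22} studied quadratic problems. Their lower bound for unrolled first-order methods is the bound for minimization and has no curse term. Truncation was analyzed in \cite{SCHB19,BPV23,MKO26}. Aicher et al.\ \cite{AFF19} adapt the truncation length in recurrent networks to a tolerance on the bias, using an estimated decay rate. Our rule has no tolerance and is closer in spirit to Lepskii's principle \cite{Lep90}.

\textbf{Oracle Lower Bounds:}
Chain constructions and resisting oracles are classical \cite{NY83}. Exact complexities for computing the fixed point itself are given by Park and Ryu \cite{PR22} and, with derivative oracles, by Jang and Ryu \cite{JR26}. Like the latter, we hide information with functions that are flat at the query points. For randomized methods we use the conditional invariance of Haar matrices, as do recent lower bounds for linear systems \cite{DEM26,Sha26}. We know of no earlier lower bound for general methods that contains the curse term.

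\subsection{Notation}
The spaces $\X$ and $\U$ are Euclidean, and linear and multilinear maps carry the operator norm. Dots mark forward mode quantities. For a vector $y$, we obtain $y_{>i}$ by setting its first $i$ coordinates to zero. The orthogonal projection onto a subspace $V$ is $P_V$.

\section{Preliminaries}

We fix a parameter $u$ and write $B(x):=D_x\A(x,u)$ and $C(x):=D_u\A(x,u)$. The first two assumptions are those of \cite{MKO26}.

\begin{assumption}\label{ass:con}
The map $\A$ is $C^1$, and $\A(\cdot,u')$ is Lipschitz with a constant $\rho(u')\in(0,1)$ for every $u'\in\U$.
\end{assumption}

\begin{assumption}\label{ass:lip}
The maps $B$ and $C$ are Lipschitz with constants $M_x$ and $M_u$, and $\norm{C(x)}\leq\kappa$ for all $x$.
\end{assumption}

Set $\rho:=\rho(u)$ and $\tau:=1/(1-\rho)$. Under Assumption~\ref{ass:con}, the fixed point $x^\star=x^\star(u)$ is unique, and $e^{(i)}:=\norm{x^{(i)}-x^\star}\leq\rho^ie^{(0)}$. By the implicit function theorem, $X^\star:=Dx^\star(u)$ exists and solves
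\begin{equation}\label{eq:IFT}
  X^\star=B(x^\star)X^\star+C(x^\star)\,.
\end{equation}
The proof of \eqref{eq:MKO} uses Assumption~\ref{ass:lip} only through the following weaker condition.

\begin{assumption}\label{ass:gam}
For all $x\in\X$, we have $\norm{B(x)X^\star+C(x)-X^\star}\leq\Gamma\norm{x-x^\star}$.
\end{assumption}

\begin{remark}\label{rem:gam}
If $B$ and $C$ are Lipschitz, then \eqref{eq:IFT} gives Assumption~\ref{ass:gam} with
\begin{equation}\label{eq:gam}
  \Gamma=M_x\norm{X^\star}+M_u\,,
\end{equation}
whether or not $C$ is bounded. Under Assumption~\ref{ass:lip} we have $\norm{X^\star}\leq\tau\kappa$, so \eqref{eq:gam} is at most the constant $\tau\kappa M_x+M_u$ of \cite{MKO26}.
\end{remark}

\subsection{Unrolling with Truncation}
Let $B_i:=B(x^{(i)})$ and $C_i:=C(x^{(i)})$. Given an initial matrix $\dot X^{(0)}$, unrolling with truncation index $T$ computes
\begin{equation}\label{eq:fwd}
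  \dot X_T^{(0)}:=\dot X^{(0)}\,,\qquad \dot X_T^{(i+1)}:=B_{T+i}\dot X_T^{(i)}+C_{T+i}\,.
\end{equation}
Its error is $\dot e_T^{(k)}:=\norm{\dot X_T^{(k)}-X^\star}$, and $\dot e^{(0)}:=\norm{\dot X^{(0)}-X^\star}$. For $\dot X^{(0)}=0$, a reverse sweep from index $T+k$ down to $T$ returns the same matrix. We use \eqref{eq:MKO} in the following form.

\begin{lemma}[after \cite{MKO26}]\label{lem:basic}
Under Assumptions~\ref{ass:con} and~\ref{ass:gam}, for all $T\geq0$ and $0\leq j\leq k$,
\[
  \dot e_T^{(k)}\leq\rho^j\dot e_T^{(k-j)}+j\rho^{T+k-1}\Gamma e^{(0)}\,.
\]
\end{lemma}
\seeproof{app:basic}

Most of our bounds are expressed through the function
\[
  \Phi_k(\Delta,\beta):=\min_{j\in\{0,\dots,k\}}\ \{\rho^j\Delta+j\beta\}\,.
\]

\subsection{Matrix-Free Methods}
For the minimax statements we take $\U=\R$, $u=0$, $x^{(0)}=0$ and $\dot X^{(0)}=0$. Thus the lower bounds already hold for one scalar parameter, while the upper bounds hold for every $\U$.

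A method works in rounds. In each round it submits up to $N$ queries, which may depend in any way on the answers from earlier rounds.
\begin{itemize}
  \item In an \emph{idle round}, a query is any point $(x,u')$, and the answer is $\A(x,u')$.
  \item In a \emph{derivative round}, a query also contains a direction $(\dot x,\dot u)$ and a vector $w$. The answer also contains $D\A(x,u')(\dot x,\dot u)$ and $D\A(x,u')^\top w$.
\end{itemize}
An \emph{$(n,k)$-method} runs for $n$ rounds and then outputs an estimate of $X^\star$. At most $k$ of the rounds, chosen adaptively, are derivative rounds. The method may know the constants of the problem class. It must work in every dimension, with a width $N$ that is arbitrary but independent of the dimension. Recursion \eqref{eq:fwd} is a $(T+k,k)$-method with $N=1$. So is implicit differentiation with $T$ steps of \eqref{eq:FPI} followed by $k$ derivative queries of an iterative linear solver.

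\section{The Size of the Curse}

In this section, we determine the best possible error, first in terms of $\Gamma$ and then in terms of $M_x$, $M_u$ and $\kappa$.

\subsection{The Minimax Error}
Let $\rho\in(0,1)$ and $\Gamma,R,\Delta>0$. Let $\mathcal C(\rho,\Gamma,R,\Delta)$ be the class of maps, in any finite dimension, that satisfy Assumptions~\ref{ass:con} and~\ref{ass:gam} with $\norm{x^\star}\leq R$ and $\norm{X^\star}\leq\Delta$. We denote by $\E_{n,k}$ the infimum, over deterministic $(n,k)$-methods, of the worst-case error on this class.

\begin{theorem}[Exact Minimax Error]\label{thm:exact}
For all $n\geq1$ and $0\leq k\leq n$,
\[
  \E_{n,k}=\Phi_k(\Delta,\rho^{n-1}\Gamma R)\,.
\]
The value is the same if we keep only the $C^\infty$ maps of the class that satisfy Assumption~\ref{ass:lip} with some finite constants.
\end{theorem}
\seeproof{app:exact}

The hard instance has two chains of coordinates, one for $x^\star$ and one for $X^\star$. Each round uncovers one coordinate of the first chain, and each derivative round uncovers one of the second. To lose nothing against \eqref{eq:MKO}, the propagated error and the new error must point in the same undiscovered direction at every step. We arrange this by letting the Jacobian on the second chain depend on the progress made so far. Suitable bidiagonal Jacobians exist because the optimal error sequence is log-concave.

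\begin{corollary}[Optimal Truncation and Budget]\label{cor:budget}
Let $T^\star$ be the least integer $T\geq0$ with $\rho^T\Gamma R\leq(1-\rho)\Delta$.
\begin{enumerate}[label=(\roman*)]
  \item If $n\leq T^\star$, then $\E_{n,k}=\Delta$, so no method guarantees any improvement on the initial guess. If $n\geq T^\star$, then unrolling with truncation index $\max\{T^\star,n-k\}$ attains $\E_{n,k}$.
  \item Let $\omega,K\geq1$ be integers. The minimum of $\E_{n,k}$ under the budget $n+\omega k\leq(1+\omega)K$ is
  \[
    \min_{t\in\{0,\dots,K\}}\ \big\{\rho^{K-t}\Delta+(K-t)\rho^{K+\omega t-1}\Gamma R\big\}\,.
  \]
\end{enumerate}
\end{corollary}
\seeproof{app:budget}

The problem in (ii) is the one proposed in \cite{MKO26} as a surrogate for the error of truncated unrolling.

\subsection{Prescribed Constants and Randomized Methods}
The instances behind Theorem~\ref{thm:exact} have large constants $M_x$ and $M_u$ and are built against a deterministic method. The curse depends on neither feature.

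Let $M_x,M_u\geq0$ be not both zero, let $R>0$, and let $0<\Delta\leq\tau\kappa$. Let $\mathcal S$ be the class of maps that satisfy Assumptions~\ref{ass:con} and~\ref{ass:lip} with the given constants $\rho,M_x,M_u,\kappa$, and with $\norm{x^\star}\leq R$ and $\norm{X^\star}\leq\Delta$. For $\Delta=\tau\kappa$ the last condition is automatic, and we are exactly in the setting of \cite{MKO26}. We denote by $\Erand_n$ the infimum, over randomized $(n,n)$-methods, of the worst-case expected error on $\mathcal S$.

\begin{theorem}[Minimax Error with Prescribed Constants]\label{thm:rand}
Set $\Gamma:=M_x\Delta+M_u$. There is an absolute constant $c>0$ such that, for all $n\geq1$,
\[
  c\rho\,\Phi_n(\Delta,\rho^{n-1}\Gamma R)\leq\Erand_n\leq\Phi_n(\Delta,\rho^{n-1}\Gamma R)\,.
\]
Moreover,
\[
  \lim_{n\to\infty}\frac{\Erand_n}{n\rho^{n-1}\Gamma R}=1\,.
\]
\end{theorem}
\seeproof{app:rand}

In particular, no method can remove the factor $n$, or reduce either summand of the constant $\tau\kappa M_x+M_u$ that multiplies it.

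\subsection{Saturation of the Curse}
The bound $\kappa$ carries information that \eqref{eq:MKO} does not use, namely that the derivative iterates stay in a fixed ball. Combining this standard fact with Lemma~\ref{lem:basic} gives the following estimate.

\begin{theorem}[Saturated Error Bound]\label{thm:sat}
Suppose that Assumptions~\ref{ass:con} and~\ref{ass:lip} hold. Let $\Gamma$ be given by \eqref{eq:gam}, let $T,k\geq0$, and set $\beta:=\rho^{T+k-1}\Gamma e^{(0)}$. Then
\[
  \dot e_T^{(k)}\leq\rho^k\dot e^{(0)}+\min\{k\beta,\ \Phi_k(2\tau\kappa,\beta)\}\,.
\]
If $\dot X^{(0)}=0$, then also $\dot e_T^{(k)}\leq\Phi_k(2\tau\kappa,\beta)$.
\end{theorem}
\seeproof{app:sat}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
  \item For $T=0$, the curse term of \cite{MKO26} peaks at order $(\tau^2\kappa M_x+\tau M_u)e^{(0)}$. The new term never exceeds $2\tau\kappa$.
  \item Let $\rho\geq1/2$ and $\Delta=\tau\kappa$. By Theorems~\ref{thm:rand} and~\ref{thm:sat}, unrolling without any truncation is minimax optimal on $\mathcal S$ up to an absolute factor, for every $n$. For a given number of iterations, truncation can gain a large factor in the worst case only if $\Delta$ is much smaller than $\tau\kappa$.
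\end{enumerate}
\end{remark}

\subsection{Limitations of the Lower Bounds}
Our lower bounds need a dimension that is large compared with $nN$, so they do not apply to methods that form $B(x)$ in full. They concern the Jacobian, as \eqref{eq:MKO} does, and not its product with one given outer gradient. The hard maps are not gradient steps, so there is no conflict with acceleration in convex minimization. Finally, for finite $n$ we do not determine $\Erand_n$ exactly.

\section{Mitigating the Curse}

We now turn to two improvements that the lower bounds leave room for. The first removes the tuning, and the second uses the structure of gradient descent.

\subsection{Truncation without Known Constants}
The index $T^\star$ depends on four constants that are usually unknown. We replace it by an index that is read off the trajectory. After $n$ iterations, let
\begin{equation}\label{eq:rule}
  \hat T:=\min\big\{T\geq0:\ \norm{C_i}\leq2\norm{C_{n-1}}\ \text{ for all }T\leq i<n\big\}\,.
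\end{equation}
In reverse mode, the sweep stops when it meets a matrix $C_i$ more than twice as large as the one it started from. For a derivative in a single direction $v$, the rule needs only the norms $\norm{C_iv}$.

\begin{theorem}[Parameter-Free Truncation]\label{thm:adapt}
Suppose that Assumption~\ref{ass:con} holds, that $B$ and $C$ are Lipschitz, and that $\dot X^{(0)}=0$. Let $\Gamma$ be given by \eqref{eq:gam}, let $n\geq1$, and set $\beta:=\rho^{n-1}\Gamma e^{(0)}$. Then
\[
  \dot e_{\hat T}^{(n-\hat T)}\leq\Phi_n(\dot e^{(0)},\beta)+\tau(6+\log\tau)\,\beta\,.
\]
\end{theorem}
\seeproof{app:adapt}

\begin{remark}
The first term is \eqref{eq:MKO} at the best index for the true constants of the instance, and $C$ need not be bounded. The second term has no factor $n$. For comparison, Assumption~\ref{ass:gam} bounds the error of the exact linear solve $(I-B_{n-1})^{-1}C_{n-1}$ by $\tau\beta$. We do not claim that the logarithm is necessary.
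\end{remark}

\subsection{A Square-Root Bound for Gradient Descent}
A symmetric Jacobian can vary only slowly along directions in which it nearly attains its upper bound. Along all other directions, errors decay faster than $\rho^k$. Both effects weaken the curse.

\begin{assumption}\label{ass:sym}
The map $\A$ is $C^2$, the function $\rho(\cdot)$ is $C^1$, and $D_x\A$ is symmetric and positive semidefinite everywhere. The derivative of $H(x,u'):=\rho(u')I-D_x\A(x,u')$ is $M_H$-Lipschitz on $\X\times\U$.
\end{assumption}

\begin{theorem}[Square-Root Growth]\label{thm:sqrt}
Suppose that Assumptions~\ref{ass:con} and~\ref{ass:sym} hold, and set $Z:=(1+\norm{X^\star}^2)^{1/2}$. Then, for all $T,k\geq0$,
\[
  \dot e_T^{(k)}\leq\rho^k\dot e^{(0)}+\Big(k\norm{D\rho(u)}+2Z\sqrt{M_Hk}+\tfrac12\tau ZM_H\rho^Te^{(0)}\Big)\rho^{k+T-1}e^{(0)}\,.
\]
\end{theorem}
\seeproof{app:sqrt}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
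  \item Let $f$ have a Lipschitz third derivative and satisfy $\mu I\preceq\nabla_x^2f\preceq LI$, with $0<\mu<L$ independent of the parameter. Gradient descent with step size $\alpha\leq1/L$ then satisfies both assumptions with the constant modulus $\rho=1-\alpha\mu$. Its curse term is $O(\sqrt k\rho^k)$ in place of $O(k\rho^k)$.
  \item The order $\sqrt k$ is sharp. For $\A(x,u)=\rho\cos^2(u)\,x$ we have $X^\star=0$ and $M_H=2\rho$. If $\dot X^{(0)}=0$ and $\sin^2u=1/(2k)$, then
  \[
    \dot e_0^{(k)}=\sqrt{2k}\,\big(1-\tfrac1{2k}\big)^{k-1/2}\rho^ke^{(0)}\geq\sqrt{k/2}\,\rho^ke^{(0)}\,.
  \]
  The term with $D\rho$ is attained by $\A(x,u)=\rho(u)x$.
\end{enumerate}
\end{remark}

\section{Conclusion}
For general contractions, the curse term is part of the cost of computing the derivative of a fixed point from matrix-free information. We determined this cost exactly, and unrolling attains it when it starts at an explicit index. A rule without parameters comes close to that guarantee. For gradient descent with a fixed modulus of strong convexity, additional smoothness reduces the linear growth to a square root.

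\appendix
\section{Proofs}

In the two lower bound proofs, the state variable is called $z$, and $x$ and $y$ denote blocks of it. Both proofs use a slowly varying cutoff. For every $\varepsilon\in(0,1)$ there are $\Lambda=\Lambda(\varepsilon)>1$ and a non-increasing $C^\infty$ function $\psi\colon[0,\infty)\to[0,1]$ with
\[
  \psi=1\text{ on }[0,1]\,,\quad \psi=0\text{ on }[\Lambda,\infty)\,,\quad |t\psi'(t)|\leq\varepsilon\,,\quad |t^2\psi''(t)|\leq\varepsilon\,.
\]
To obtain it, compose a fixed smooth step with a small multiple of $\log t$. For $r>0$, the function $\psi_r(z):=\psi(\norm z/r)$ is $C^\infty$ and satisfies
\begin{equation}\label{eq:cut}
  \norm z\,\norm{D\psi_r(z)}\leq\varepsilon\,,\qquad\norm z^2\,\norm{D^2\psi_r(z)}\leq\varepsilon\,.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
\begin{proof}
Subtracting $X^\star$ from \eqref{eq:fwd} gives
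\begin{equation}\label{eq:errrec}
  \dot X_T^{(i+1)}-X^\star=B_{T+i}(\dot X_T^{(i)}-X^\star)+(B_{T+i}X^\star+C_{T+i}-X^\star)\,.
\end{equation}
Hence $\dot e_T^{(i+1)}\leq\rho\dot e_T^{(i)}+\rho^{T+i}\Gamma e^{(0)}$. Apply this for $i=k-j,\dots,k-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We first construct the Jacobians of the hard instance. The lemma is an explicit banded relative of Lance's interpolation theorem for triangular operators \cite{Lan69}.

\begin{lemma}\label{lem:bidiag}
Let $Y_0\geq\dots\geq Y_k>Y_{k+1}:=0$, and suppose that the ratios $\lambda_i:=Y_{i+1}/Y_i$ are non-increasing. Define $a\in\R^{k+1}$ by $a_j:=(Y_{j-1}^2-Y_j^2)^{1/2}$, so that $\norm{a_{>i}}=Y_i$. Then for each $0\leq i<k$ there is a lower bidiagonal matrix $L_i$ with
\[
  \norm{L_i}\leq1\,,\qquad L_iy=L_iy_{>i}\ \text{ for all }y\,,\qquad L_ia=\lambda_i^{-1}a_{>i+1}\,.
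\]
\end{lemma}
\begin{proof}
The intervals $I_j:=(Y_j^2,Y_{j-1}^2]$, $1\leq j\leq k+1$, are disjoint and have lengths $a_j^2$. Let $G\colon\R^{k+1}\to L^2(0,\infty)$ map the $j$th unit vector to $\mathbf 1_{I_j}/a_j$, or to zero if $a_j=0$. Then $\norm G\leq1$ and, for $0\leq i\leq k$,
\[
  Ga_{>i}=\mathbf 1_{(0,Y_i^2]}\,,\qquad G^*\mathbf 1_{(0,Y_i^2]}=a_{>i}\,.
\]
The dilation $(\Theta_ig)(t):=\lambda_i^{-1}g(t/\lambda_i^2)$ is an isometry of $L^2(0,\infty)$ that maps $\mathbf 1_{(0,Y_i^2]}$ to $\lambda_i^{-1}\mathbf 1_{(0,Y_{i+1}^2]}$. Therefore $L_iy:=G^*\Theta_iGy_{>i}$ has the three displayed properties.

Its entry $(j',j)$ vanishes unless $j>i$ and $I_{j'}$ meets $\lambda_i^2I_j$. For $i<j\leq k$ we have $\lambda_iY_j\geq\lambda_jY_j=Y_{j+1}$ and $\lambda_i\leq1$, so $\lambda_i^2I_j\subset I_j\cup I_{j+1}$. Also $\lambda_i^2I_{k+1}\subset I_{k+1}$. Thus $j'\in\{j,j+1\}$.
\end{proof}

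\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound is Lemma~\ref{lem:basic}, applied to $n-j$ idle and $j$ differentiated iterations.

For the lower bound, fix $\rho_+\in(\rho,1)$, $\Gamma_+>\Gamma$ and any deterministic $(n,k)$-method. We construct a map in $\mathcal C(\rho_+,\Gamma_+,R,\Delta)$ on which its error is at least $\Phi_k(\Delta,\rho^{n-1}\Gamma R)$. This quantity is continuous in $(\rho,\Gamma)$. Letting $(\rho,\Gamma)$ increase to $(\rho_+,\Gamma_+)$ then proves the theorem for the arbitrary constants $(\rho_+,\Gamma_+)$.

\medskip\noindent\textbf{Step 1: The error profile.}
Set $T:=n-k$ and $\delta_i:=\rho^{T+i}\Gamma R$, and define
\[
  Y_0:=\Delta\,,\qquad Y_{i+1}:=\min\{Y_i,\ \rho Y_i+\delta_i\}\quad(0\leq i<k)\,.
\]
Since $Y_{i+1}\geq\rho Y_i$ and $\delta_{i+1}=\rho\delta_i$, the sequence $\delta_i/Y_i$ is non-increasing. So is $\lambda_i=\min\{1,\rho+\delta_i/Y_i\}$. Consequently, for some $j\in\{0,\dots,k\}$, the minimum is attained by the first argument in the first $k-j$ steps and by the second in the last $j$ steps. This gives
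\begin{equation}\label{eq:Yk}
  Y_k=\rho^j\Delta+j\rho^{n-1}\Gamma R\geq\Phi_k(\Delta,\rho^{n-1}\Gamma R)\,.
\end{equation}
Take $a$ and $L_i$ from Lemma~\ref{lem:bidiag}. Set $F_i:=\rho L_i$ and $c_i:=a-a_{>i+1}$ for $i<k$, and set $F_k:=0$ and $c_k:=a$. Then $F_ka+c_k=a$, and for $i<k$,
\begin{equation}\label{eq:defect}
  \norm{F_ia+c_i-a}=(1-\rho/\lambda_i)Y_{i+1}=Y_{i+1}-\rho Y_i\leq\delta_i\,.
\end{equation}

\medskip\noindent\textbf{Step 2: The map.}
Choose $\varepsilon,\theta\in(0,1)$ such that
\begin{equation}\label{eq:slack}
  \rho+2k\varepsilon<\rho_+\,,\qquad\Gamma+\frac{2k\varepsilon\Delta}{\rho^{n-1}R}\leq\theta\Gamma_+\,.
\end{equation}
On $\R^J$, let $Sx:=(0,x_1,\dots,x_{J-1})$ and $b:=(R\sqrt{1-\rho^2},0,\dots,0)$. The solution $\bar x$ of $\bar x=\rho S\bar x+b$ satisfies $\norm{\bar x_{>t}}=R(\rho^{2t}-\rho^{2J})^{1/2}$. Fix $J\geq n$ so large, and $\sigma_0>0$ so small, that
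\begin{equation}\label{eq:tail}
  \norm{\bar x_{>t}}-\sigma_0\geq\theta\rho^tR\qquad(0\leq t<n)\,.
\end{equation}
Let $\sigma\in(0,\sigma_0]$ be arbitrary for now. For $z=(x,y)\in\R^J\times\R^{k+1}$ and $0\leq i<k$, set
\[
  P_iz:=(x_{>T+i},\,y_{>i})\,,\qquad\chi_i(z):=\psi_{\sigma/\Lambda}(P_iz)\,,
\]
and set $\chi_{-1}:=0$ and $\chi_k:=1$. Since $\norm{P_iz}$ is non-increasing in $i$, the functions $\varphi_i:=\chi_i-\chi_{i-1}$, $0\leq i\leq k$, are non-negative and sum to one. Let $h$ be a $C^\infty$ function supported in $[-\sigma,\sigma]$ with $h(0)=0$ and $h'(0)=1$. Define
\[
  \A_0(z,u):=\Big(\rho Sx+b\,,\ \sum_{i=0}^k\varphi_i(z)\big(F_iy+h(u)c_i\big)\Big)\,.
\]

\medskip\noindent\textbf{Step 3: The map belongs to the class.}
Summation by parts gives $\sum_i\varphi_iF_iy=\sum_{i<k}\chi_i(F_i-F_{i+1})y$. Hence
\[
  D_z\A_0(z,0)\dot z=\Big(\rho S\dot x\,,\ \sum_{i=0}^k\varphi_i(z)F_i\dot y+E(z)\dot z\Big)\,,\quad
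  E(z)\dot z:=\sum_{i<k}\big(D\chi_i(z)\dot z\big)(F_i-F_{i+1})y\,.
\]
We have $\norm{(F_i-F_{i+1})y}\leq2\norm{P_iz}$, so $\norm{E(z)}\leq2k\varepsilon$ by \eqref{eq:cut}. Thus $\norm{D_z\A_0(z,0)}\leq\rho+2k\varepsilon<\rho_+$. The derivatives of the $\varphi_i$ are bounded. We choose $h$ with $\sup|h|$ so small that $\A_0(\cdot,u)$ is $\rho_+$-Lipschitz for all $u$. For $i<k$, both $\chi_i$ and $\chi_i(F_i-F_{i+1})y$ are smooth compactly supported functions of $P_iz$. So Assumption~\ref{ass:lip} holds at every parameter with finite constants.

The fixed point at $u=0$ is $z^\star=(\bar x,0)$, and $\norm{z^\star}\leq R$. By \eqref{eq:tail}, for $i<k$,
\begin{equation}\label{eq:far}
  \norm{P_iz}\leq\sigma\quad\Longrightarrow\quad\norm{z-z^\star}\geq\theta\rho^{T+i}R\,.
\end{equation}
In particular, $\varphi_k=1$ near $z^\star$, where the second component of $\A_0$ equals $h(u)a$. Therefore $X^\star=(0,a)$ and $\norm{X^\star}=\Delta$. By \eqref{eq:defect}, the left side of Assumption~\ref{ass:gam} is at most
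\[
  \sum_{i<k}\varphi_i(z)\delta_i+\norm{E(z)}\,\Delta\,.
\]
If $\varphi_i(z)>0$ with $i<k$, then \eqref{eq:far} gives $\delta_i\leq\Gamma\norm{z-z^\star}/\theta$. If $E(z)\neq0$, then \eqref{eq:far} applies for some $i<k$, so $\norm{z-z^\star}\geq\theta\rho^{n-1}R$. With \eqref{eq:slack}, the displayed sum is at most $\Gamma_+\norm{z-z^\star}$. Hence $\A_0\in\mathcal C(\rho_+,\Gamma_+,R,\Delta)$ for every $\sigma\leq\sigma_0$.

If $V\colon\R^{J+k+1}\to\R^d$ is a linear isometry, then $\A(z,u):=V\A_0(V^\top z,u)$ belongs to the same class. Its fixed point is $Vz^\star$, with derivative $V(0,a)$.

\medskip\noindent\textbf{Step 4: Answers that do not depend on $\sigma$.}
Let $l(z)$ be the least $i<k$ with $P_iz=0$, and let $l(z):=k$ if there is none. Call $(z,u)$ \emph{regular} if each of the numbers $\norm{P_iz}$ and $|u|$ is either zero or larger than $\sigma$. Near a regular point, $\varphi_{l(z)}$ is identically one. Moreover, $F_{l(z)}y=0$ and $h(u)=0$. So at a regular point,
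\begin{equation}\label{eq:ideal}
  \A_0=(\rho Sx+b,\,0)\,,\qquad D_z\A_0=\operatorname{diag}(\rho S,F_{l(z)})\,,\qquad D_u\A_0=\mathbf 1_{\{u=0\}}(0,c_{l(z)})\,.
\end{equation}
The right sides involve neither $\sigma$ nor $h$.

\medskip\noindent\textbf{Step 5: The resisting oracle.}
We may assume that every run has exactly $k$ derivative rounds. Indeed, once the number of remaining rounds equals the number of unused derivative rounds, we treat them all as derivative rounds. If round $t$ is a derivative round preceded by $s$ others, then $s<k$ and $t-1\leq T+s$.

Let $d:=J+k+3nN+2$. We answer by the formulas \eqref{eq:ideal}, while choosing the columns $\xi_1,\dots,\xi_J,\eta_1,\dots,\eta_{k+1}$ of $V$ one at a time. Each new column is a unit vector orthogonal to the earlier columns and to all vectors submitted so far.

Suppose that $s$ derivative rounds precede round $t$, and that exactly $\xi_1,\dots,\xi_{t-1}$ and $\eta_1,\dots,\eta_s$ have been chosen. After seeing the queries of round $t$, we choose $\xi_t$. In a derivative round we also choose $\eta_{s+1}$. For each vector submitted in this round, the image $(x,y)$ under $V^\top$ is already determined, and it satisfies $x_{>t-1}=0$ and $y_{>s}=0$.

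The value in \eqref{eq:ideal} therefore involves only $\xi_1,\dots,\xi_t$. In a derivative round, $t-1\leq T+s$ shows that $l\leq s$ at every query point. The matrices $S$ and $F_l$ are lower bidiagonal, and $c_l$ is supported on the first $l+1$ coordinates. So both derivative products involve only $\xi_1,\dots,\xi_t$ and $\eta_1,\dots,\eta_{s+1}$. All answers can thus be formed from the columns chosen so far.

After round $n$, we choose the remaining columns to be orthogonal to the output as well. Finally, we choose $\sigma\leq\sigma_0$ so small that the finitely many query points, mapped by $V^\top$, are regular. Our answers are then the true answers for $\A$, so the method returns the same output on $\A$. This output is orthogonal to $\eta_{k+1}$, whereas $\scal{V(0,a)}{\eta_{k+1}}=a_{k+1}=Y_k$. The error is at least $Y_k$, and \eqref{eq:Yk} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:budget}}\label{app:budget}
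\begin{proof}
Passing from $j-1$ to $j$ changes the expression in \eqref{eq:main} by
\[
  \rho^{j-1}\big(\rho^{n-j}\Gamma R-(1-\rho)\Delta\big)\,,
\]
which is non-positive exactly when $n-j\geq T^\star$. So $j=\min\{k,\max\{n-T^\star,0\}\}$ is a minimizer, and (i) follows. In (ii), the budget and $j\leq k\leq n$ force $j\leq K$. For $j=K-t$, the largest feasible $n$ is $K+\omega t$, attained at $k=j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}\label{app:rand}
The next lemma says that a chain of random rotations can be followed by only one link per round.

\begin{lemma}\label{lem:haar}
Let $W_1,\dots,W_J$ be independent Haar distributed orthogonal $m\times m$ matrices. Let $q_0$ be a fixed unit vector, and let $q_i:=W_iq_{i-1}$. In each of $n$ rounds, a randomized procedure submits up to $N'$ vectors for every $i$ and receives their images under $W_i$ and $W_i^\top$. It then outputs $v_1,\dots,v_J\in\R^m$. Let $p:=2nN'<m$ and $\nu^2:=p/(m-p)$. Then, for all real $a_1,\dots,a_J$,
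\[
  \mathbb E\Big(\sum_i\norm{v_i-a_iq_i}^2\Big)^{1/2}\geq\big(1-(2n+1)^2\nu^2\big)\Big(\sum_{i>n}a_i^2\Big)^{1/2}\,.
\]
\end{lemma}
\begin{proof}
We condition on the internal randomness of the procedure. After $t$ rounds, $W_i$ is known on the span $E_i^t$ of the vectors submitted for $i$ and their images under $W_i^\top$. This space has dimension at most $p$. Given the transcript, the matrices are independent, and $W_i$ restricts to a uniformly random isometry from $(E_i^t)^\perp$ onto $(W_iE_i^t)^\perp$. This standard fact follows by induction over single products: each product involves one matrix and a vector determined by the past, and the Haar measure is invariant on both sides.

Write $|\zeta|_2:=(\mathbb E\norm\zeta^2)^{1/2}$ and $\alpha_i^t:=|P_{E_i^t}q_{i-1}|_2$. Let $V$ be a subspace of dimension at most $p$ that is determined by the first $t$ rounds. Condition on these rounds and on $W_1,\dots,W_{i-1}$. Then $W_i(I-P_{E_i^t})q_{i-1}$ is uniform on a sphere of radius at most one, in a space of dimension at least $m-p$. Hence
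\begin{equation}\label{eq:proj}
  |P_Vq_i|_2\leq\alpha_i^t+\nu\,.
\end{equation}

Now let $i\geq2$, and let $V$ be spanned by $E_i^t$ and the vectors submitted for $i$ in round $t+1$. By \eqref{eq:proj}, $|P_Vq_{i-1}|_2\leq\alpha_{i-1}^t+\nu$. We have $E_i^{t+1}=V\oplus W_i^\top V'$, where $V'$ is spanned by the projections of the submitted vectors onto $(W_iV)^\perp$. Condition on the first $t$ rounds, on the restriction of $W_i$ to $V$, and on $W_1,\dots,W_{i-1}$. Then $q_{i-1}$ and $V'$ are fixed, and $W_i^\top V'$ is a uniformly random subspace of $V^\perp$ of dimension at most $p$. It follows that
\[
  \alpha_i^{t+1}\leq\alpha_{i-1}^t+2\nu\,.
\]
As $\alpha_i^0=0$, we get $\alpha_i^n\leq2n\nu$ for $i>n$. For such $i$, \eqref{eq:proj} gives $|P_{\R v_i}q_i|_2\leq(2n+1)\nu$.

Set $A:=(\sum_{i>n}a_i^2)^{1/2}$, which we may assume to be positive. The squared error is at least $\Sigma:=\sum_{i>n}a_i^2(1-\norm{P_{\R v_i}q_i}^2)$. Since $0\leq\Sigma\leq A^2$, we have $\sqrt\Sigma\geq\Sigma/A$. Taking expectations proves the claim.
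\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
The upper bound follows from Remark~\ref{rem:gam} and Lemma~\ref{lem:basic}. For the lower bound we may decrease $\kappa$ to $(1-\rho)\Delta$. The condition $\norm{X^\star}\leq\Delta$ is then automatic. Set $\beta:=\rho^{n-1}\Gamma R$, and let $W_i$ and $q_i$ be as in Lemma~\ref{lem:haar}.

We use two random instances. Both have the form $F(z,u)+WG(z,u)$, where $F$ and $G$ are deterministic smooth maps and $W$ is block diagonal and contains each $W_i$ at most twice. A round of the method can therefore be answered by one round of Lemma~\ref{lem:haar} with $N'=6N$. In both instances, $X^\star$ has a part $(a_iq_i)_{i\leq J}$, with deterministic $a_i$ that do not depend on $m$ or $J$. The worst case over $\mathcal S$ is at least the average over the $W_i$. Letting $m\to\infty$ and then $J\to\infty$ yields
\begin{equation}\label{eq:hidden}
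  \Erand_n\geq\Big(\sum_{i>n}a_i^2\Big)^{1/2}\,.
\end{equation}

\medskip\noindent\textbf{Step 1: The geometric term.}
On $(\R^m)^J$, consider the map $y\mapsto y^+$ given by
\[
  y_1^+=\rho^2y_1+\kappa uq_1\,,\qquad y_2^+=\rho\sqrt{1-\rho^2}\,W_2y_1\,,\qquad y_i^+=\rho W_iy_{i-1}\quad(i\geq3)\,.
\]
It is linear and $\rho$-Lipschitz in $y$, and its fixed point at $u=0$ is zero. So it belongs to $\mathcal S$. For $i\geq2$ we find $a_i=\kappa\rho^{i-1}/\sqrt{1-\rho^2}$. By \eqref{eq:hidden},
\begin{equation}\label{eq:low1}
  \Erand_n\geq\frac{\kappa\rho^n}{1-\rho^2}\geq\frac{\rho^n\Delta}2\,.
\end{equation}

\medskip\noindent\textbf{Step 2: The curse term.}
Let $j_0:=\lceil\rho\tau\rceil$, $\varepsilon\in(0,1)$ and $c_\varepsilon:=\varepsilon/(4\Lambda(\varepsilon))$. We claim that
\begin{equation}\label{eq:low2}
  \Erand_n\geq(1-\varepsilon)^7\min\{j\beta,\ c_\varepsilon\rho^j\Delta\}\qquad(j_0\leq j\leq n)\,.
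\end{equation}
Decreasing $R$ shrinks the class, so it suffices to treat the case $j\beta\leq c_\varepsilon\rho^j\Delta$. Set
\[
  T:=n-j\,,\qquad r:=2\rho^TR\,,\qquad\gamma:=\varepsilon\rho/j\,,\qquad\bar\rho:=\rho-\gamma\,.
\]
Since $j\geq j_0$, we have $\gamma\leq\varepsilon(1-\rho)$. The case assumption reads $2\Lambda r\Gamma\leq\gamma\Delta$, and so
\begin{equation}\label{eq:small}
  2\Lambda rM_x\leq\gamma\,,\qquad\Lambda rM_u\leq\varepsilon\kappa\,.
\end{equation}
For $s\in\R$ and $x\in(\R^m)^J$, define $Q(s,x):=\psi_r(s,x)\,sx$ and $\Pi(x):=\psi_r(x)\,x$. At $\zeta=(s,x)$, the product $sx$ and its first two derivatives have norms at most $\norm\zeta^2/2$, $\norm\zeta$ and $1$. The product rule and \eqref{eq:cut} give
\begin{equation}\label{eq:QPi}
  \norm{DQ}\leq2\Lambda r\,,\quad\norm{D^2Q}\leq1+3\varepsilon\,,\quad\norm\Pi\leq\Lambda r\,,\quad\norm{D\Pi}\leq1+\varepsilon\,.
\end{equation}
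Let $Sx:=(0,W_2x_1,\dots,W_Jx_{J-1})$, and let $P$ set the first $T$ blocks to zero. Let $b:=R\sqrt{1-\rho^2}$ and $h(u):=\sigma\sin(u/\sigma)$, where $\sigma>0$ satisfies $\rho+\sigma M_u<1$. On the state $z=(x,y,s)$, define
\begin{align*}
  x^+&=S\big(\rho(I-P)x+\bar\rho Px\big)+(bq_1,0,\dots,0)\,,\\
  y^+&=S\Big(\bar\rho y+\frac{M_x}{1+3\varepsilon}Q(s,Px)+\frac{M_u}{1+\varepsilon}h(u)\Pi(Px)\Big)\,,\\
  s^+&=\bar\rho s+(1-\varepsilon)\kappa h(u)\,.
\end{align*}

We check that this map belongs to $\mathcal S$. At $u=0$, its Jacobian in $z$ is $\operatorname{diag}(S,S,1)$ times a matrix with two diagonal blocks. The block on $(I-P)x$ is $\rho I$. The block on $(Px,y,s)$ is $\bar\rho I$ plus a term of norm at most $\gamma$, by \eqref{eq:small} and \eqref{eq:QPi}. So the modulus is at most $\rho$ at $u=0$, and at most $\rho+\sigma M_u<1$ elsewhere. By \eqref{eq:QPi}, $B$ and $C$ have Lipschitz constants at most $M_x$ and $M_u$. Also $\norm C\leq\Lambda rM_u+(1-\varepsilon)\kappa\leq\kappa$. The fixed point at $u=0$ is $(\bar x,0,0)$, where
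\[
  \bar x_i=b\rho^{i-1}q_i\quad(i\leq T)\,,\qquad\bar x_{T+1+i}=b\rho^T\bar\rho^{\,i}q_{T+1+i}\quad(i\geq0)\,.
\]
Hence $\norm{\bar x}\leq R$, as required.

Since $\norm{P\bar x}\leq\rho^TR<r$, both cutoffs equal one near the fixed point. The solution $X^\star=(\dot x,\dot y,\dot s)$ of \eqref{eq:IFT} therefore satisfies
\[
  \dot x=0\,,\qquad\dot s=\frac{(1-\varepsilon)\kappa}{1-\bar\rho}\geq\frac{1-\varepsilon}{1+\varepsilon}\Delta\,,\qquad\dot y=S(\bar\rho\dot y+\Gamma'P\bar x)\,,
\]
where $\Gamma':=M_x\dot s/(1+3\varepsilon)+M_u/(1+\varepsilon)\geq(1-\varepsilon)^5\Gamma$. By induction, the first $T+1$ blocks of $\dot y$ vanish, and
\[
  \dot y_{T+1+i}=\Gamma'b\rho^T\,i\,\bar\rho^{\,i-1}q_{T+1+i}\qquad(i\geq1)\,.
\]
The blocks beyond the $n$th are those with $i\geq j$. So \eqref{eq:hidden} gives
\[
  \Erand_n\geq\Gamma'R\,\rho^Tj\,\bar\rho^{\,j-1}\sqrt{\frac{1-\rho^2}{1-\bar\rho^2}}\geq(1-\varepsilon)^7j\beta\,.
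\]
In the last step we used $\bar\rho^{\,j-1}\geq(1-\varepsilon)\rho^{j-1}$ and $1-\bar\rho^2\leq(1+\varepsilon)(1-\rho^2)$. This proves \eqref{eq:low2}.

\medskip\noindent\textbf{Step 3: Combining the bounds.}
Let $j$ be the least integer with $j\geq j_0$ and $j\beta\geq\rho^j\Delta$, and let $i:=\min\{j-1,n\}$. Then
\[
  \Phi_n(\Delta,\beta)\leq3\rho^i\Delta\,.
\]
For $i\geq j_0$, this holds because $i\beta<\rho^i\Delta$. For $i<j_0$, it holds because $\Phi_n(\Delta,\beta)\leq\Delta$ and $\rho^i\geq\rho^{\rho\tau}\geq\exp(-1)$. If $j>n$, then $i=n$, and \eqref{eq:low1} gives $\Erand_n\geq\Phi_n(\Delta,\beta)/6$. If $j\leq n$, then \eqref{eq:low2} with $\varepsilon=1/2$ gives $\Erand_n\geq2^{-7}c_{1/2}\,\rho^{i+1}\Delta$. This proves the lower bound with $c:=2^{-7}c_{1/2}/3$.

For the limit, fix $\varepsilon$ and take $j:=n-\lceil\sqrt n\rceil$. Then $j\beta/(\rho^j\Delta)\to0$, so \eqref{eq:low2} gives $\liminf\Erand_n/(n\beta)\geq(1-\varepsilon)^7$. Now let $\varepsilon\to0$. The reverse inequality follows from $\Erand_n\leq\rho^n\Delta+n\beta$.
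\end{proof}

\subsection{Proof of Theorem~\ref{thm:sat}}\label{app:sat}
\begin{proof}
The ball $\{X:\norm X\leq\tau\kappa\}$ contains $0$ and $X^\star$, and every map $X\mapsto B_iX+C_i$ sends it into itself. A sequence \eqref{eq:fwd} that starts in this ball thus has error at most $2\tau\kappa$ at all times. By Lemma~\ref{lem:basic}, its error after $k$ steps is at most $\Phi_k(2\tau\kappa,\beta)$. This proves the second claim.

Let $\tilde X^{(k)}$ be the result of \eqref{eq:fwd} started at $X^\star$. Its error is at most $\Phi_k(2\tau\kappa,\beta)$, and it is also at most $k\beta$ by Lemma~\ref{lem:basic} with $j=k$. The first claim follows from
\[
  \dot X_T^{(k)}-\tilde X^{(k)}=B_{T+k-1}\cdots B_T(\dot X^{(0)}-X^\star)\,.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}
\begin{proof}
Write $\Delta:=\dot e^{(0)}=\norm{X^\star}$, $r:=\norm{C(x^\star)}$ and $k:=n-\hat T$. By \eqref{eq:IFT} and $M_u\leq\Gamma$,
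\begin{equation}\label{eq:r}
  \Delta/\tau\leq r\leq2\Delta\,,\qquad\big|\norm{C_i}-r\big|\leq\rho^{i+1-n}\beta\,.
\end{equation}
By \eqref{eq:rule}, every $C_i$ used in the recursion has norm at most $2(r+\beta)$. Hence $\norm{\dot X_{\hat T}^{(i)}}\leq2\tau(r+\beta)$, and
\begin{equation}\label{eq:apriori}
  \dot e_{\hat T}^{(i)}\leq5\tau\Delta+2\tau\beta\qquad(0\leq i\leq k)\,.
\end{equation}
Let $j$ attain the minimum in $\Phi_n(\Delta,\beta)$. Let $m:=\lceil\tau\log(5\tau)\rceil$, so that $5\tau\rho^m\leq1$.

If $j+m\leq k$, we apply Lemma~\ref{lem:basic} to the last $j+m$ steps. With \eqref{eq:apriori}, this gives
\[
  \dot e_{\hat T}^{(k)}\leq\rho^j\Delta+(j+m+2\tau)\beta\,.
\]
If $j+m>k$, we apply it to all $k$ steps and get $\dot e_{\hat T}^{(k)}\leq\rho^k\Delta+(j+m)\beta$. When $\hat T=0$, we have $k=n\geq j$, so $\rho^k\Delta\leq\rho^j\Delta$. When $\hat T>0$, the minimality of $\hat T$ and \eqref{eq:r} give
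\[
  r+\rho^{-k}\beta\geq\norm{C_{\hat T-1}}>2\norm{C_{n-1}}\geq2(r-\beta)\,.
\]
Thus $r\leq3\rho^{-k}\beta$, and $\rho^k\Delta\leq3\tau\beta$.

In all cases the error is at most $\Phi_n(\Delta,\beta)+(m+3\tau)\beta$. Finally, $m+3\tau\leq\tau(6+\log\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}
\begin{proof}
By starting from $x^{(T)}$ and using $e^{(T)}\leq\rho^Te^{(0)}$, we may assume that $T=0$. If $e^{(0)}=0$, the claim follows from \eqref{eq:errrec}, so let $e^{(0)}>0$. Fix unit vectors $v\in\U$ and $w\in\X$. Set $\zeta:=(X^\star v,v)$, so that $\norm\zeta\leq Z$.

\medskip\noindent\textbf{Step 1: A consequence of positivity.}
For $z\in\X\times\U$ and $a\in\X$, write $|a|_z^2:=\scal a{H(z)a}$. The function $g(z):=|a|_z^2$ is non-negative and has an $M_H\norm a^2$-Lipschitz gradient. Minimizing its quadratic upper bound gives Glaeser's inequality \cite{Gla63},
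\[
  \norm{Dg(z)}\leq\sqrt{2M_H}\,\norm a\,|a|_z\,.
\]
Differentiating $\sqrt{g+\varepsilon}$ and letting $\varepsilon\to0$ shows that $z\mapsto|a|_z$ is Lipschitz with constant at most $\sqrt{M_H}\norm a$. Now let $\norm a,\norm b\leq1$. We apply the inequality to $a+b$ and $a-b$. Polarization, the Cauchy--Schwarz inequality and the parallelogram law yield
\begin{equation}\label{eq:glaeser}
  |\scal a{DH(z)[\zeta]\,b}|\leq\frac{Z\sqrt{2M_H}}4\sum_\pm\norm{a\pm b}\,|a\pm b|_z\leq Z\sqrt{M_H}\,\big(|a|_z+|b|_z\big)\,.
\end{equation}

\medskip\noindent\textbf{Step 2: Two energy estimates.}
Define
\[
  z_i(t):=\big(x^\star+t(x^{(i)}-x^\star),u\big)\,,\qquad\xi_i:=\frac{x^{(i)}-x^\star}{\rho^ie^{(0)}}\,,\qquad p_k:=w\,,\qquad p_i:=\frac{B_ip_{i+1}}\rho\,.
\]
Then
\[
  \xi_{i+1}=\Big(I-\frac1\rho\int_0^1H(z_i(t))\,dt\Big)\xi_i\,,\qquad p_i=\Big(I-\frac1\rho H(z_i(1))\Big)p_{i+1}\,.
\]
A symmetric matrix $G$ with $0\preceq G\preceq\rho I$ satisfies $\norm{(I-G/\rho)a}^2\leq\norm a^2-\scal a{Ga}$. Hence $\norm{\xi_i},\norm{p_i}\leq1$, and telescoping gives
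\begin{equation}\label{eq:energy}
  \sum_{i<k}\int_0^1|\xi_i|_{z_i(t)}^2\,dt\leq1\,,\qquad\sum_{i<k}|p_{i+1}|_{z_i(1)}^2\leq1\,.
\end{equation}

\medskip\noindent\textbf{Step 3: Summing the errors.}
By \eqref{eq:IFT} and the symmetry of second derivatives,
\begin{align*}
  (B_iX^\star+C_i-X^\star)v&=D\A(z_i(1))\zeta-D\A(z_i(0))\zeta\\
  &=\rho^ie^{(0)}\Big(\big(D\rho(u)v\big)\xi_i-\int_0^1DH(z_i(t))[\zeta]\,\xi_i\,dt\Big)\,.
\end{align*}
We expand \eqref{eq:errrec}, and use the symmetry of the $B_i$ and \eqref{eq:glaeser}. This gives
\[
  \scal w{(\dot X_0^{(k)}-X^\star)v}\leq\rho^k\dot e^{(0)}+\rho^{k-1}e^{(0)}\Big(k\norm{D\rho(u)}+Z\sqrt{M_H}\,\Sigma\Big)\,,
\]
where $\Sigma:=\sum_{i<k}\int_0^1\big(|p_{i+1}|_{z_i(t)}+|\xi_i|_{z_i(t)}\big)\,dt$. By Step~1,
\[
  |p_{i+1}|_{z_i(t)}\leq|p_{i+1}|_{z_i(1)}+\sqrt{M_H}\,(1-t)\rho^ie^{(0)}\,.
\]
With \eqref{eq:energy} and the Cauchy--Schwarz inequality, we get $\Sigma\leq2\sqrt k+\frac12\tau\sqrt{M_H}\,e^{(0)}$. Taking the supremum over $v$ and $w$ finishes the proof.
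\end{proof}

\end{document}
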